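\documentclass[a4paper,11pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\la}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\De}{\Delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\be}{\beta}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tri}{Tri}
\DeclareMathOperator{\Hel}{Hel}
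\DeclareMathOperator{\KL}{KL}

\title{The price of enforcing a constant payoff\\ in finite zero-sum stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a finite zero-sum stochastic game with a small discount rate $\la$, optimal play on both sides yields the limit value at a constant rate. A player who plays optimally may be unable to secure this rate on his own. We prove that, when states and actions are observed, an exponentially small loss is enough to secure it. Let $\la^a$, $0<a\le1$, be the speed of convergence of the discounted values. For $C\la^{a/2}\ln(1/\la)\le\de\le1$, there is an $\exp(-c\de^2\la^{-a})$-optimal strategy of the discounted game whose cumulated payoff never lags more than $2\de$ behind the constant rate, in expectation. The same strategy guarantees the limit value up to $2\de$ in all games of at least $1/\la$ stages and in the undiscounted game. Examples show that the bound is sharp for $a=1,\frac12,\frac13,\dots$ Moreover, in every game and for every small fixed $\de$, the least loss that keeps the lag below $\de$ is either zero or $\exp(-\la^{-\alpha+o(1)})$, where $\alpha$ is a rational number that depends only on the game. We also prove a stretched exponential upper bound for games with a finite horizon.
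\end{abstract}

\section{Introduction}

A zero-sum stochastic game, in the sense of Shapley \cite{Sh}, is a sequence of matrix games linked by a state variable. At stage $m$, the two players see the state $k_m$ and select their actions at the same time. The state and the actions determine a payoff $g_m$, paid by Player 2 to Player 1, and the law of $k_{m+1}$. In the discounted game $\Ga_\la$, a play is worth $\sum_{m\ge1}\la(1-\la)^{m-1}g_m$. In this paper there are finitely many states and actions, and past actions are observed.

The theory offers a patient player two kinds of strategies. Shapley's stationary strategies guarantee exactly the value $v_\la$ of $\Ga_\la$, but they are tuned to one discount rate. Bewley and Kohlberg \cite{BK1} showed that $v_\la$ has an expansion in fractional powers of $\la$, and hence a limit $v^*$. Mertens and Neyman \cite{MN}, extending the work of Blackwell and Ferguson \cite{BF}, constructed strategies that guarantee $v^*$, up to a prescribed error, in all long games at once. In $\Ga_\la$, that guarantee accounts only for the constant term of the expansion.

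The \emph{constant payoff property} of Sorin, Venel and Vigeral \cite{SVV} asks that the expected payoff collected during a fraction $t$ of the game be close to $tv^*$. They proved it for one-player problems with uniformly convergent values, and Sorin and Vigeral \cite{SV} proved it for absorbing games. Catoni, Oliu-Barton and Ziliotto \cite{COZ} established it in all finite discounted games, for all pairs of optimal strategies. Oliu-Barton \cite{OB} then treated other evaluations in special classes of games. Ragel and Ziliotto \cite{RZ} obtained the property in $n$-stage games, for a suitable pair of asymptotically optimal Markov strategies.

These two-player results need both players to play well. In \cite[Section 5.2]{COZ} it is asked whether Player 1 can secure $tv^*$ at all times $t$ by himself. For exactly optimal strategies the answer given there is negative: in the Big Match, a best reply holds him down to $t^2/2$, instead of $t/2$. On the other hand, as noted in \cite{COZ,RZ}, the strategies of Mertens and Neyman approximately secure $tv^*$. So a loss $o(1)$ with respect to $v_\la$ is sufficient, while a zero loss is not. We call the least sufficient loss the \emph{price} of the constant payoff.

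We show that this price is at most exponentially small in every finite game, and that the same loss buys the whole Mertens--Neyman guarantee (Theorem \ref{thmA}). A single strategy thus secures every term of the expansion of $v_\la$, and is also nearly optimal in all longer games. We then describe the price game by game: it is either zero or $\exp(-\la^{-\alpha+o(1)})$ with $\alpha$ rational (Theorem \ref{thmB}). The general bound is attained, up to the constant in the exponential, by a sequence of games that starts with the two examples of \cite{COZ} (Theorem \ref{thmC}). Lastly, a loss $\exp(-n^c)$ is enough to secure the constant payoff in the $n$-stage game (Theorem \ref{thmD}).

The idea is that a tiny perturbation of an optimal strategy acts as a bet on the actions of the opponent. Player 2 cannot postpone the payoffs without departing statistically from all of his optimal strategies. If he does so, an exponentially small capital grows until it can pay for a switch to a Mertens--Neyman strategy. Conversely, a departure with small relative entropy cannot be answered cheaply. An auxiliary semi-algebraic game governs both effects.

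Several ingredients come from earlier work. We use three ideas of \cite{COZ}: differentiating in $\la$ at a saddle point, the graph formula for occupation measures, and an auxiliary problem with a second discount rate in which only optimal actions are allowed. Adjusting the discount rate with a counter is the method of \cite{MN}. In online prediction, which has no controlled state, it is known that almost no loss against one benchmark is compatible with small regret against the others. See Even-Dar, Kearns, Mansour and Wortman \cite{EKMW}, Kapralov and Panigrahy \cite{KP} for exponentially small loss, and Daniely and Mansour \cite{DM} for switching costs. Lemma \ref{seq} is an elementary result of that type. The duality between growth of capital and divergence goes back to Kelly \cite{Ke}; see \cite{GHK} for convex null hypotheses.

Section \ref{model} gives the model and the statements. Section \ref{poly} obtains a loss smaller than any given power of $\la$, and Section \ref{expo} makes it exponentially small. Section \ref{order} identifies the exponent of a given game. Section \ref{finite} deals with the finite horizon, and Section \ref{examples} contains the examples and two remarks.

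\section{Model and main results}\label{model}

\subsection{Stochastic games}

A game $\Ga=(K,I,J,g,q)$ consists of a set of states $K$, action sets $I$ and $J$, a payoff function $g:K\times I\times J\to[0,1]$ and a transition function $q:K\times I\times J\to\De(K)$. \textbf{The sets $K$, $I$ and $J$ are finite.} A strategy maps each history $(k_1,i_1,j_1,\dots,k_m)$ to a mixed action. We write $\F_m$ for the $\si$-field generated by this history, and $g_m:=g(k_m,i_m,j_m)$. For a strategy $\si$ of Player 1, $\si_m\in\De(I)$ is the mixed action played at stage $m$. An initial state $k$ and strategies $\si,\tau$ define a probability $\PP^k_{\si,\tau}$ and an expectation $\E^k_{\si,\tau}$, whose indices are often omitted. The norm $\|\cdot\|$ is the supremum norm, and $\dist$ is the $\ell^1$ distance.

\paragraph{Cumulated payoffs.} For $\la\in(0,1]$, put $\be_m:=(1-\la)^{m-1}$ and $\be_\infty:=0$. The fraction $t\in[0,1]$ of the game is completed at stage $\varphi(\la,t):=\inf\{n\ge1:1-\be_{n+1}\ge t\}$. Set
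\[
\ga_\la(k,\si,\tau;t):=\E^k_{\si,\tau}\sum_{m=1}^{\varphi(\la,t)}\la\be_mg_m,\qquad \ga_\la(k,\si,\tau):=\ga_\la(k,\si,\tau;1).
\]
The game $\Ga_\la$ with payoff $\ga_\la$ has a value $v_\la\in[0,1]^K$. A strategy $\si$ is \emph{$\ep$-optimal} if $\ga_\la(k,\si,\tau)\ge v_\la(k)-\ep$ for all $k$ and $\tau$.

\paragraph{Local games.} For $f\in\R^K$, let $Qf(k,i,j):=\sum_\ell q(\ell|k,i,j)f(\ell)$. Functions of $(i,j)$ are extended bilinearly. Define
\[
M^k_\la(i,j):=\la g(k,i,j)+(1-\la)Qv_\la(k,i,j)-v_\la(k),\qquad d^k_\la(i,j):=Qv_\la(k,i,j)-v_\la(k).
\]
Both matrices have entries in $[-1,1]$, and $M^k_\la-d^k_\la=\la(g-Qv_\la)$ has entries in $[-\la,\la]$. By \cite{Sh}, $v_\la$ is the only vector for which all the matrices $M^k_\la$ have value $0$. Let $X_\la(k)$ and $Y_\la(k)$ be the polytopes of optimal mixed actions in $M^k_\la$. Let $J_\la(k)$ be the union of the supports of the elements of $Y_\la(k)$. Then $M^k_\la(x,j)=0$ for $x\in X_\la(k)$ and $j\in J_\la(k)$.

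Along a play, write $M_m:=M^{k_m}_\la(\si_m,j_m)$ and $d_m:=d^{k_m}_\la(\si_m,j_m)$. For every stopping time $S\le\infty$, telescoping gives
\begin{equation}\label{tele}
\E\Big[\sum_{m<S}\la\be_mg_m+\be_Sv_\la(k_S)\Big]=v_\la(k)+\E\sum_{m<S}\be_mM_m .
\end{equation}

\paragraph{Semi-algebraic facts.} We use the following standard results \cite{BCR}. A set defined by a first-order formula over the ordered field $\R$ is semi-algebraic. A semi-algebraic correspondence with nonempty values has a semi-algebraic selection. A semi-algebraic function of one variable is piecewise analytic, and has Puiseux expansions at $0^+$ and $+\infty$ that can be differentiated term by term. In particular, a positive one is bounded below near $0$ by a power of the variable.

The map $\la\mapsto v_\la$ is semi-algebraic. Its limit $v^*$ at $0$ is also the limit of the values $v_n$ of the games with payoff $\frac1n\sum_{m\le n}g_m$ \cite{BK1}. Let $a$ be \emph{the largest number in $(0,1]$ such that $\|v_\la-v^*\|=O(\la^a)$}. There is $C_0\ge1$ such that, with $v_0:=v^*$,
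\begin{equation}\label{lip}
\|v_{\mu'}-v_\mu\|\le C_0\int_\mu^{\mu'}s^{a-1}\,ds\qquad\text{for all discount rates }0\le\mu\le\mu'\le1 .
\end{equation}
Near $0$ this follows from the Puiseux expansion. Elsewhere it follows from the bound $\|v_{\mu'}-v_\mu\|\le(\mu'-\mu)/\mu'$, a consequence of Shapley's equation.

\medskip
\noindent\textbf{Notation.} We set $\rho:=\la^a$ and $L:=\ln(1/\la)$. The letters $c$ and $C$ denote positive constants that depend only on the game and may change from line to line.

\subsection{Main results}

All results are stated for Player 1. They hold for Player 2 by symmetry.

\begin{definition}
A strategy $\si$ is \emph{$\de$-steady} in $\Ga_\la$ if
\[
\ga_\la(k,\si,\tau;t)\ge tv^*(k)-\de\qquad\forall k,\ \forall\tau,\ \forall t\in[0,1].
\]
It is \emph{$(\la,\de)$-uniform} if, for all $k$, $\tau$ and $n\ge1$,
\[
\E^k_{\si,\tau}\sum_{m=1}^ng_m\ge nv^*(k)-\de\Big(n+\frac1\la\Big)\qquad\text{and}\qquad
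\E^k_{\si,\tau}\Big[\liminf_{l\to\infty}\frac1l\sum_{m=1}^lg_m\Big]\ge v^*(k)-\de .
\]
The \emph{price} $\pi(\la,\de)$ is the infimum of the $\ep\ge0$ for which some strategy is both $\ep$-optimal and $\de$-steady in $\Ga_\la$.
\end{definition}

Since $v^*\ge0$, a strategy is $\de$-steady if and only if
\begin{equation}\label{steady}
\E^k_{\si,\tau}\sum_{m\le n}\la\be_mg_m\ge(1-\be_{n+1})v^*(k)-\de\qquad\forall k,\ \forall\tau,\ \forall n\ge1 .
\end{equation}
By Abel summation, a $(\la,\de)$-uniform strategy is $2\de$-steady in $\Ga_\la$. It also guarantees $v^*-2\de$ for all horizons $n\ge1/\la$ and all discount rates $\mu\le\la$.

\begin{thm}[Exponential price]\label{thmA}
For every finite stochastic game there are $c,C,\la_0>0$ with the following property. If $\la<\la_0$ and $C\la^{a/2}\ln(1/\la)\le\de\le1$, then Player 1 has a strategy that is $(\la,\de)$-uniform and $\exp(-c\de^2\la^{-a})$-optimal in $\Ga_\la$. In particular, $\pi(\la,2\de)\le\exp(-c\de^2\la^{-a})$.
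\end{thm}

\begin{thm}[The exponent of a game]\label{thmB}
Every finite stochastic game satisfies exactly one of the following statements.
\begin{enumerate}
\item[$(i)$] There is $c>0$ such that, for all small $\la$, Player 1 has an exactly optimal strategy that is $\la^c$-steady in $\Ga_\la$.
\item[$(ii)$] There are a rational number $\alpha\in[a,1]$ and $\de_0>0$ such that, for each $\de\in(0,\de_0)$, there are $c_\de,C_\de,\la_\de>0$ with
\[
\exp\big(-C_\de\la^{-\alpha}\ln(1/\la)\big)\le\pi(\la,\de)\le\exp\big(-c_\de\la^{-\alpha}\big)\qquad\forall\la<\la_\de .
\]
\end{enumerate}
\end{thm}

\begin{thm}[Sharpness]\label{thmC}
For every integer $n\ge1$, there are a game with at most four states and $a=1/n$, and constants $C,\de_0,\la_0>0$, such that
\[
\pi(\la,\de)\ge\exp(-C\de^2\la^{-a})\qquad\text{whenever }\la<\la_0\text{ and }\sqrt{\la^{a}\ln(1/\la)}\le\de\le\de_0 .
\]
\end{thm}

\begin{thm}[Finite horizon]\label{thmD}
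For every finite stochastic game there is $c>0$ such that, for all large $n$, Player 1 has a strategy $\si$ satisfying, for all $k$, $\tau$ and $l\le n$,
\[
\E^k_{\si,\tau}\Big[\frac1n\sum_{m=1}^ng_m\Big]\ge v_n(k)-\exp(-n^c)\qquad\text{and}\qquad
\E^k_{\si,\tau}\Big[\frac1n\sum_{m=1}^lg_m\Big]\ge\frac ln\,v^*(k)-n^{-c}.
\]
\end{thm}

\section{Polynomial price}\label{poly}

\begin{prop}\label{weak}
For every integer $p\ge1$ there is a constant $C(p)$ such that, for all small $\la$, Player 1 has a strategy that is $\la^p$-optimal in $\Ga_\la$ and $(\la,C(p)\sqrt\rho\,L)$-uniform.
\end{prop}

\subsection{Two lemmas}

We say that $\si$ \emph{switches} to $\si'$ at a stopping time $T$ if, from stage $T$ on, it forgets the past and follows $\si'$ from the initial state $k_T$.

\begin{lem}\label{glue}
Suppose that $\si$ switches at a bounded stopping time $T$ to a $(\la,\de)$-uniform strategy, and that for all $k$, $\tau$ and $n\ge1$,
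\[
\E\,v^*(k_{n\wedge T})\ge v^*(k)-\de,\qquad \E\sum_{m<n\wedge T}\big(g_m-v^*(k_{m+1})\big)\ge-\de\Big(n+\frac1\la\Big).
\]
Then $\si$ is $(\la,3\de)$-uniform.
\end{lem}

\begin{proof}
Let $S:=(n+1)\wedge T$. The quantity $\E\sum_{m\le n}g_m+\de(n+1/\la)$ is at least the expectation of
\[
\sum_{m<S}g_m+(n+1-S)v^*(k_S)=\sum_{m<S}\big(g_m-v^*(k_{m+1})\big)+\sum_{m=1}^nv^*(k_{(m+1)\wedge T}).
\]
This expectation is at least $nv^*(k)-\de(2n+1+1/\la)$, which gives the first condition. The expected lower limit of the average payoffs is at least $\E\,v^*(k_T)-\de\ge v^*(k)-2\de$.
\end{proof}

The second lemma describes a way of betting on a sequence $\xi_1,\xi_2,\ldots\in[-1,1]$. Given $\ka,\eta\in(0,\frac12]$ and $\bar s>0$, define
\[
f(s):=\tfrac12\min\big(1,\exp(\eta(s-\bar s))\big),\qquad F(s):=\int_{-\infty}^sf,\qquad s^\pm_m:=\sum_{l<m}(\pm\xi_l-\ka),
\]
\[
\om_m:=f(s^+_m)-f(s^-_m),\qquad\bar\om_m:=f(s^+_m)+f(s^-_m),\qquad Z_m:=F(s^+_m)+F(s^-_m).
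\]
The \emph{stake} $\om_m$ and the \emph{capital} $Z_m$ depend only on $\xi_1,\dots,\xi_{m-1}$. Note that $\om_1=0$ and $Z_1=\eta^{-1}\exp(-\eta\bar s)$.

\begin{lem}\label{seq}
For all $m\ge1$:
\begin{enumerate}
\item[$(i)$] $|\om_m|\le\frac12$, $\ |\om_m|\le\bar\om_m\le\eta Z_m$, $\ Z_{m+1}\le Z_m+1$, and $|\sum_{l<m}\xi_l|\le\bar s+2Z_m+\ka m$;
\item[$(ii)$] $|\om_{m+1}-\om_m|\le4\eta\bar\om_m$ and $Z_{m+1}-Z_m\le\om_m\xi_m-(\ka-8\eta)\bar\om_m$.
\end{enumerate}
\end{lem}

\begin{proof}
Part $(i)$ follows from $0<f\le\frac12$, $f\le\eta F$, $F(s)\ge(s-\bar s)/2$ and $s^\pm_{m+1}\le s^\pm_m+1$. The function $\ln f$ is $\eta$-Lipschitz. So $|s'-s|\le2$ implies $|f(s')-f(s)|\le4\eta f(s)$, and hence $F(s')-F(s)\le f(s)(s'-s)+8\eta f(s)$. Applying this to both counters gives $(ii)$.
\end{proof}

\subsection{Proof of Proposition \ref{weak}}

In this proof the constants may depend on $p$. We use the following form of Shapley's equation. If $\mu_m\in(0,1]$ is $\F_m$-measurable, $\si_m\in X_{\mu_m}(k_m)$ and $\xi_m:=g_m-v_{\mu_m}(k_{m+1})$, then against any strategy of Player 2,
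\begin{equation}\label{shap}
\E\big[\mu_m\xi_m+v_{\mu_m}(k_{m+1})-v_{\mu_m}(k_m)\,\big|\,\F_m\big]\ge0 .
\end{equation}

\paragraph{Step 1:} \emph{There is a $(\la,C\sqrt{\rho L})$-uniform strategy $\si^0$.}\\
This is the construction of \cite{MN}, with the constants made explicit. Let $\ka_0:=\sqrt{\rho L}$ and $c_1:=1/(12C_0)$. Let $\mu:[0,\infty)\to(0,1]$ solve $\mu'=-c_1\ka_0\mu^{2-a}$ with $\mu(0)=1$. It decreases to $0$, and $\Lambda(s):=\int_s^\infty\mu=\mu(s)^a/(ac_1\ka_0)$. For $|s'-s|\le2$, the bound $|\mu'|\le c_1\ka_0\mu$ gives $\frac12\le\mu(s')/\mu(s)\le2$. Together with \eqref{lip}, this yields
\begin{equation}\label{mn}
\|v_{\mu(s')}-v_{\mu(s)}\|+|\Lambda(s)-\Lambda(s')-\mu(s)(s'-s)|\le(4C_0+8)c_1\ka_0\mu(s)\le\ka_0\mu(s).
\end{equation}
Define $s_1$ by $\mu(s_1)=\la$. Then $s_1=(c_1\ka_0)^{-1}\int_\la^1u^{a-2}du\le\ka_0/(c_1\la)$ and $\Lambda(s_1)\le C\ka_0$.

At stage $m$, the strategy $\si^0$ plays in $X_{\mu_m}(k_m)$, where $\mu_m:=\mu(s_m)$. It then sets
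\[
s_{m+1}:=\max(0,s_m+\xi_m+\ka_0)=s_m+\xi_m+\ka_0+r_m .
\]
Here $r_m\ge0$, and $r_m>0$ only if $s_m\le1$, in which case $\mu_m\ge\frac12$. By \eqref{shap} and \eqref{mn}, the bounded process $Y_m:=v_{\mu_m}(k_m)-\Lambda(s_m)$ satisfies $\E[Y_{m+1}-Y_m|\F_m]\ge\frac12\E[r_m|\F_m]$. So it is a convergent submartingale. As $Y_1\ge v^*(k)-C\ka_0$ and $Y_m\le1$, we also get $\E\sum_mr_m\le C$. Finally $v_{\mu_m}(k_{m+1})\ge Y_{m+1}-\ka_0$, so that
\[
\sum_{m\le n}g_m\ge\sum_{m\le n}Y_{m+1}-2\ka_0n-s_1-\sum_{m\ge1}r_m .
\]
Both conditions of uniformity follow.

\paragraph{Step 2:} \emph{Definition of the strategy.}\\
By Step 1 and \eqref{lip}, there is $\de_1=C\sqrt{\rho L}$ such that $\ga_\la(k,\si^0,\tau)\ge v_\mu(k)-\de_1$ for all $k$, $\tau$ and $\mu\le2\la$. Use Lemma \ref{seq} with
\[
\ka:=\sqrt\rho,\qquad\eta:=\frac\la{16C_0\sqrt\rho},\qquad\bar s:=\frac{(p+1)L}\eta ,
\]
so that $\la Z_1\le\la^{p+1}$ for small $\la$. Let $H:=\lceil(p+1)L/\la\rceil+1$, so that $\be_H\le\la^{p+1}$. Let $T$ be the first stage $m$ at which $\la Z_m\ge\de_1$ or $m=H$. At a stage $m<T$, Player 1 plays in $X_{\mu_m}(k_m)$, where now $\mu_m:=\la(1-\om_m)$, and he updates the counters with $\xi_m:=g_m-v_{\mu_m}(k_{m+1})$. At stage $T$ he switches to $\si^0$.

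Since $\mu_m\in[\la/2,3\la/2]$, inequality \eqref{lip} and Lemma \ref{seq} give $\|v_{\mu_{m+1}}-v_{\mu_m}\|\le8C_0\rho\eta\bar\om_m=\frac12\la\ka\bar\om_m$. Also $8\eta\le\ka/2$, because $\la\le\rho$. Therefore
\[
\la(Z_{m+1}-Z_m)+\|v_{\mu_{m+1}}-v_{\mu_m}\|\le(\la-\mu_m)\xi_m .
\]
Put $w_m:=v_{\mu_m}(k_m)$, and note that $w_1=v_\la(k)$. Combining the last inequality with \eqref{shap}, we obtain on $\{m<T\}$
\begin{align}
\E[\la g_m+(1-\la)w_{m+1}-w_m\,|\,\F_m]&\ge\la\,\E[Z_{m+1}-Z_m\,|\,\F_m],\label{one}\\
\E[\la\xi_m+w_{m+1}-w_m\,|\,\F_m]&\ge\la\,\E[Z_{m+1}-Z_m\,|\,\F_m].\label{two}
\end{align}

\paragraph{Step 3:} \emph{Optimality.}\\
Multiply \eqref{one} by $\be_m$ and sum over $m<T$. As $Z_m\ge0$, we have $\sum_{m<T}\be_m(Z_{m+1}-Z_m)\ge\be_TZ_T-Z_1$. The continuation payoff at stage $T$ is at least $w_T-\de_1$. Hence
\[
\ga_\la(k,\si,\tau)\ge v_\la(k)-\la Z_1+\E[\be_T(\la Z_T-\de_1)]\ge v_\la(k)-\la^{p+1}-\be_H\de_1\ge v_\la(k)-\la^p .
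\]

\paragraph{Step 4:} \emph{Uniformity.}\\
By Lemma \ref{seq}$(i)$, on every play and for all $n$,
\[
\Big|\sum_{m<n\wedge T}\xi_m\Big|\le\bar s+2(\de_1/\la+1)+\ka H\le C\sqrt\rho\,L/\la .
\]
Summing \eqref{two} then gives $\E\,w_{n\wedge T}\ge v_\la(k)-C\sqrt\rho\,L$. Since $\|v_{\mu_m}-v^*\|\le C\rho$, Lemma \ref{glue} applies with $\de=C\sqrt\rho\,L$.\hfill$\square$

\section{Exponential price}\label{expo}

To reach the sharp bound, we precede the strategy of Proposition \ref{weak} by a phase in which Player 1 uses more general bets.

\subsection{Bets}

A \emph{bet} at state $k$ is an element of the polytope
\[
B_\la(k):=\big\{b\in[-\tfrac12,\tfrac12]^J:\ \langle b,y\rangle\le0\quad\forall y\in Y_\la(k)\big\}.
\]
Part $(i)$ of the next lemma says that every bet can be placed inside the game, on a polynomially small scale.

\begin{lem}\label{bounds}
There is an integer $N\ge1$ such that, for all small $\la$ and all $k$:
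\begin{enumerate}
\item[$(i)$] for each $b\in B_\la(k)$ there is $z\in\De(I)$ with $M^k_\la(z,j)\ge\la^Nb_j$ for all $j\in J$;
\item[$(ii)$] some $\tilde y\in Y_\la(k)$ satisfies $\tilde y_j\ge\la^N$ for all $j\in J_\la(k)$;
\item[$(iii)$] $\min_jM^k_\la(x,j)\le-\la^N\dist(x,X_\la(k))$ for all $x\in\De(I)$.
\end{enumerate}
\end{lem}

\begin{proof}
Fix $\la$. We first check that the three statements hold when $\la^N$ is replaced by any small enough $r>0$.

The cone $\{y\ge0:M^k_\la(i,y)\le0\ \forall i\}$ is generated by $Y_\la(k)$. By Farkas' lemma, for each bet $b$ there is $p\in\R^I_+$ with $M^k_\la(p,j)\ge b_j$ for all $j$. Choosing $p$ for the vertices of $B_\la(k)$ and taking convex combinations, we may assume that $\|p\|_1$ is bounded independently of $b$. Then $z:=rp+(1-r\|p\|_1)x$, with $x\in X_\la(k)$, proves $(i)$. For $(ii)$, average the vertices of $Y_\la(k)$. Statement $(iii)$ is Hoffman's bound \cite{Ho}: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities.

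The supremum of the admissible $r\le1$ is a positive semi-algebraic function of $\la$. It therefore exceeds some power of $\la$ near $0$.
\end{proof}

Let $\psi(s):=s-s^2$, so that $\psi(s)\le\ln(1+s)$ on $[-\frac12,\frac12]$. For $y\in\De(J)$ and $u\in\R^J_+$, define (with $0/0:=0$)
\[
\I_k(y):=\max_{b\in B_\la(k)}\sum_jy_j\psi(b_j)\in[0,\tfrac14],\qquad\Tri(y,u):=\sum_j\frac{(y_j-u_j)^2}{y_j+u_j}.
\]

\begin{lem}\label{dual}
For each $y\in\De(J)$ there is $u\in\R_+Y_\la(k)$ such that $\Tri(y,u)\le4\I_k(y)$.
\end{lem}

\begin{proof}
We maximize a concave function over a cube, under one linear constraint for each vertex of $Y_\la(k)$. The vector $(-\frac14,\dots,-\frac14)$ is strictly feasible. By Lagrange duality, there is $u\in\R_+Y_\la(k)$ with
$\I_k(y)=\max_{\|b\|\le1/2}\sum_j\big((y_j-u_j)b_j-y_jb_j^2\big)$.
Now take $b_j=(y_j-u_j)/(2(y_j+u_j))$.
\end{proof}

\subsection{A derivative identity}

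For small $\la$, let $\tilde v_\la:=\la\,\partial_\la v_\la$, so that $\|\tilde v_\la\|\le C_0\rho$. Define
\begin{equation}\label{defe}
e^k_\la:=M^k_\la-\la\,\partial_\la M^k_\la=d^k_\la+\tilde v_\la(k)-(1-\la)Q\tilde v_\la(k,\cdot,\cdot).
\end{equation}
The next lemma is a one-stage form of the differentiation argument in \cite[Section 3]{COZ}.

\begin{lem}\label{env}
For all small $\la$, all $k$ and all $x\in X_\la(k)$, one has $e^k_\la(x,y)=0$ for $y\in Y_\la(k)$, and $|e^k_\la(x,j)|\le C\rho$ for $j\in J_\la(k)$.
\end{lem}

\begin{proof}
Consider the set of those $\la$ for which $\partial_\la M^k_\la(x,y)\ne0$ for some optimal pair $(x,y)$. It is semi-algebraic. If it accumulates at $0$, it contains an open interval on which such a pair $(x_\la,y_\la)$ can be selected differentiably. We have $M^k_\la(x_\mu,y_\la)\le0\le M^k_\la(x_\la,y_\mu)$, with equality at $\mu=\la$. Hence $M^k_\la(x'_\la,y_\la)=M^k_\la(x_\la,y'_\la)=0$. Differentiating $M^k_\la(x_\la,y_\la)=0$ now gives $\partial_\la M^k_\la(x_\la,y_\la)=0$, a contradiction. This proves the first claim.

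For $j\in J_\la(k)$ we have $M^k_\la(x,j)=0$, so $|d^k_\la(x,j)|\le\la$. The second claim follows from \eqref{defe}.
\end{proof}

\subsection{An auxiliary game}

Fix a sign $\varsigma=\pm1$, a weight $\theta\ge0$, a discount rate $\nu\in(0,1)$ and nonempty compact convex sets $X(k)\subset X_\la(k)$. In the auxiliary game, Player 2 tries to move the value in the direction $\varsigma$, and is charged for the growth of Player 1's capital. Its value $h\in\R^K$ is the unique solution of
\[
h(k)=\min_{(x,b)\in X(k)\times B_\la(k)}\ \max_{y\in\De(J_\la(k))}\Big\{\varsigma d^k_\la(x,y)-\theta\sum_jy_j\psi(b_j)+(1-\nu)Qh(k,x,y)\Big\},
\]
the right-hand side being a contraction in $h$. The expression in braces is convex in $(x,b)$ and linear in $y$, so it has a saddle point $((x(k),b(k)),y(k))$. Thus
\begin{align}
h(k)&\ge\varsigma d^k_\la(x(k),j)-\theta\psi(b_j(k))+(1-\nu)Qh(k,x(k),j)&&\forall j\in J_\la(k),\label{P1}\\
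h(k)&\le\varsigma d^k_\la(x',y(k))-\theta\I_k(y(k))+(1-\nu)Qh(k,x',y(k))&&\forall x'\in X(k).\label{P2}
\end{align}

\begin{prop}\label{key}
There is $C_1\ge1$ such that the following holds for small $\la$. One always has $\|h\|\le1$ and $h\ge-C\rho(1+\la/\nu)$. If moreover $\nu\ge\la\rho$ and $\theta\ge C_1\rho$, then
\[
h\le C\rho\,(1+\la/\nu+1/\theta).
\]
\end{prop}

\begin{proof}
\textbf{Step 1:} \emph{Occupation measures.}
For a stationary strategy $y'$, let $P$ be the transition matrix induced by $(x,y')$, and let $G_{y'}:=\sum_{m\ge0}(1-\nu)^mP^m$. Write $d(y')$ and $e(y')$ for the vectors with coordinates $d^\ell_\la(x(\ell),y'(\ell))$ and $e^\ell_\la(x(\ell),y'(\ell))$. We have $G_{y'}(Pf-f)=\nu G_{y'}Pf-f$, and $\nu G_{y'}P$ is a stochastic matrix. With \eqref{defe}, this gives
\begin{equation}\label{green}
\|G_{y'}d(y')\|\le1,\qquad\|G_{y'}(e(y')-d(y'))\|\le C\rho(1+\la/\nu).
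\end{equation}
Iterating \eqref{P2} gives $h\le1$. Next choose $y^*(\ell)\in Y_\la(\ell)$ for each $\ell$, and average \eqref{P1} with respect to $y^*$. Since $\sum_jy^*_j\psi(b_j)\le0$, we get $h\ge\varsigma G_{y^*}d(y^*)$. As $e(y^*)=0$ by Lemma \ref{env}, both lower bounds follow from \eqref{green}.

\medskip\noindent\textbf{Step 2:} \emph{Reduction of the upper bound.}
Assume from now on that $\nu\ge\la\rho$, and fix $k$. For each $\ell$, let $u(\ell)$ be associated with $y(\ell)$ by Lemma \ref{dual}. Put
\[
n_\ell:=G_y(k,\ell),\qquad e_{\ell j}:=e^\ell_\la(x(\ell),j),\qquad\mathcal E:=\sum_\ell n_\ell\Tri(y(\ell),u(\ell)).
\]
All sums over $j$ below run over $J_\la(\ell)$, which carries both $y(\ell)$ and $u(\ell)$. By Lemma \ref{env}, $|e_{\ell j}|\le C\rho$ and $\sum_ju_{\ell j}e_{\ell j}=0$. Iterating \eqref{P2} and using \eqref{green}, we get
\begin{equation}\label{red}
h(k)\le\Big|\sum_{\ell,j}n_\ell(y_{\ell j}-u_{\ell j})e_{\ell j}\Big|-\frac{\theta\mathcal E}4+C\rho(1+\la/\nu).
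\end{equation}

\medskip\noindent\textbf{Step 3:} \emph{A variance bound that does not depend on $\nu$.}
Call a pair $(\ell,j)$ \emph{near} if $y_{\ell j}/2\le u_{\ell j}\le2y_{\ell j}$, and \emph{far} otherwise. A far pair has $|y_{\ell j}-u_{\ell j}|\ge(y_{\ell j}+u_{\ell j})/3$, so
\begin{equation}\label{far}
\sum_{\rm far}n_\ell(y_{\ell j}+u_{\ell j})\le9\mathcal E .
\end{equation}
Set $\hat y_{\ell j}:=u_{\ell j}(1+\frac12\operatorname{sign}e_{\ell j})$ for near pairs, and $\hat y_{\ell j}:=y_{\ell j}$ for far pairs. Then $y/4\le\hat y\le3y$. Let $y'(\ell):=\hat y(\ell)/\|\hat y(\ell)\|_1$. The transition probabilities under $(x,y')$ and $(x,y)$ are within a factor $12$ of each other.

Now $G_y(k,\ell)$ is the expected number of visits to $\ell$ of a chain killed with probability $\nu$ at each stage. By the graph formula (\cite[Lemma 3.1]{Ca}, see also \cite[Section 3]{COZ}), it is a ratio of two polynomials in $\nu$ and the off-diagonal entries of $(1-\nu)P$. These polynomials have nonnegative coefficients and degree at most $|K|$. Consequently $c\,n_\ell\le G_{y'}(k,\ell)/\|\hat y(\ell)\|_1\le Cn_\ell$.

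By \eqref{green}, $G_{y'}e(y')\le C$. Moreover, for each $\ell$,
\[
\sum_j\hat y_{\ell j}e_{\ell j}=\frac12\sum_{j\ \rm near}u_{\ell j}|e_{\ell j}|+\sum_{j\ \rm far}(y_{\ell j}-u_{\ell j})e_{\ell j}.
\]
These facts and \eqref{far} imply $\sum_{\rm near}n_\ell u_{\ell j}|e_{\ell j}|\le C(1+\rho\mathcal E)$. Using $|e_{\ell j}|\le C\rho$ and \eqref{far} once more,
\[
\sum_{\ell,j}n_\ell(y_{\ell j}+u_{\ell j})e_{\ell j}^2\le C\rho(1+\rho\mathcal E).
\]

\medskip\noindent\textbf{Step 4:} \emph{Conclusion.}
By the Cauchy--Schwarz inequality, the first term in \eqref{red} is at most $C(\sqrt{\rho\mathcal E}+\rho\mathcal E)$. If $C_1$ is large, then $C\rho\mathcal E\le\theta\mathcal E/8$. Finally $C\sqrt{\rho\mathcal E}-\theta\mathcal E/8\le2C^2\rho/\theta$.
\end{proof}

\subsection{The betting strategy and proof of Theorem \ref{thmA}}

Let $\si^1$ be given by Proposition \ref{weak} with $p=N+5$. The \emph{betting strategy} depends on mixed actions $x(k)\in X_\la(k)$, bets $b^\pm(k)\in B_\la(k)$, an initial capital $\ep\in[0,\la^{N+4})$ and a deadline $H\le\infty$. Define
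\[
Z^\pm_1:=\ep/2,\qquad Z^\pm_{m+1}:=Z^\pm_m\big(1+b^\pm_{j_m}(k_m)\big),\qquad Z_m:=Z^+_m+Z^-_m .
\]
Say that stage $m$ is a \emph{mistake} if $j_m\notin J_\la(k_m)$. Let $T$ be the first stage $m$ such that $Z_m\ge\la^{N+4}$, or stage $m-1$ is a mistake, or $m=H$.

The convex set $B_\la(k)$ contains $0$ and $\frac12\ind_{J\setminus J_\la(k)}$. So, for $m<T$, the vector
\[
\tfrac12\la^{-N-4}\big(Z^+_mb^+(k_m)+Z^-_mb^-(k_m)\big)+\tfrac14\ind_{J\setminus J_\la(k_m)}
\]
is a bet. Let $z_m$ be associated with it by Lemma \ref{bounds}$(i)$. Player 1 plays $\si_m:=(1-2\la^4)x(k_m)+2\la^4z_m$ for $m<T$, and switches to $\si^1$ at stage $T$. For $m<T$ we then have
\begin{equation}\label{gain}
M_m\ge Z_{m+1}-Z_m+\tfrac12\la^{N+4}\ind_{\{m\text{ is a mistake}\}}.
\end{equation}
In particular $M_m\ge-\la^4$, and $M_m\ge0$ at a mistake. There is at most one mistake before $T$. Let $\chi_m$ be the indicator that $m<T$ and $m$ is not a mistake, and set $D_n:=\E\sum_{m\le n}\chi_md_m$.

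\begin{lem}\label{bet}
For small $\la$, the betting strategy is $(\ep+\be_H)$-optimal in $\Ga_\la$. Suppose that $(x,b^\varsigma,h)$ satisfies \eqref{P1} with $\|h\|\le1$, and that $\ep>0$ or $\theta=0$. Then, for all $k$, $\tau$ and $n$,
\[
\varsigma D_n\le\theta\ln(1/\ep)+(2+\nu n)\|h\|+8n\la^4 ,
\]
where the first term is $0$ if $\theta=0$.
\end{lem}

\begin{proof}
By \eqref{tele}, $\ga_\la(k,\si,\tau)-v_\la(k)\ge\E[\sum_{m<T}\be_mM_m-\be_T\la^{N+5}]$. By \eqref{gain} and $Z_m\ge0$, the sum $\sum_{m<T}\be_mM_m$ is at least $-\ep$. It is at least $-\ep+\frac12\be_T\la^{N+4}$ if $T<H$. This gives the first claim.

We have $\|\si_m-x(k_m)\|_1\le4\la^4$ for $m<T$. So, when $\chi_m=1$, inequality \eqref{P1} implies
\[
\varsigma d_m\le\theta\ln\big(1+b^\varsigma_{j_m}(k_m)\big)+h(k_m)-\E[h(k_{m+1})\,|\,\F_m,j_m]+\nu\|h\|+8\la^4 .
\]
The variable $\chi_m$ is determined by $\F_m$ and $j_m$, and the stages with $\chi_m=1$ form an initial segment. Hence the terms in $h$ telescope in expectation. The logarithms telescope too. When $\ep>0$, their sum is at most $\ln(1/\ep)$, because $Z^\varsigma_m\le\frac12$ for $m\le T$.
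\end{proof}

\paragraph{Proof of Theorem \ref{thmA}.}
Let $A$ satisfy $L^2\le A\le1/(C_1^2\rho)$, and set
\[
\ep:=\exp(-A),\qquad H:=\lceil A/\la\rceil+1,\qquad\nu:=\la/A,\qquad\theta:=\sqrt{\rho/A}.
\]
Fix $x(k)\in X_\la(k)$ for each $k$. Consider the auxiliary games with $X(k)=\{x(k)\}$ and $\varsigma=\pm1$, and let $b^\pm$ be the corresponding bets. By Proposition \ref{key}, both values have norm at most $C\sqrt{\rho A}$. For small $\la$ we have $\ep<\la^{N+4}$, and by Lemma \ref{bet} the betting strategy is $2\exp(-A)$-optimal. Also $\nu H\le3$, $H\le3\la^{-2}$, and $D_n=D_H$ for $n\ge H$. The same lemma thus gives
\[
|D_n|\le C\sqrt{\rho A}\qquad\forall n .
\]
At a mistake before $T$ we have $d_m\ge M_m-\la\ge-\la$. Therefore
\[
\E\,v_\la(k_{(n+1)\wedge T})\ge v_\la(k)+D_n-\la .
\]
Furthermore $\E[g_m-v_\la(k_{m+1})\,|\,\F_m,j_m]=(M_m-d_m)/\la$, and this quantity is at least $-1$. Hence
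\[
\E\sum_{m<(n+1)\wedge T}\big(g_m-v_\la(k_{m+1})\big)\ge-D_n/\la-H\la^3-1 .
\]
Since $\|v_\la-v^*\|\le C\rho$ and $\sqrt\rho\,L\le\sqrt{\rho A}$, Lemma \ref{glue} shows that the strategy is $(\la,C_2\sqrt{\rho A})$-uniform for some constant $C_2\ge C_1$. Given $\de\in[C_2\sqrt\rho\,L,1]$, take $A:=\de^2/(C_2^2\rho)$. The loss is at most $2\exp(-A)\le\exp(-A/2)$.\hfill$\square$

\section{The exponent of a game}\label{order}

In this section we use the auxiliary game with $\varsigma=+1$, $X(k)=X_\la(k)$ and $1-\nu=(1-\la)^2$, so that $\la\le\nu\le2\la$. Let $h$ be its value, and put
\[
U(\la,\theta):=\max_kh(k).
\]
By Proposition \ref{key}, $\|h\|\le U(\la,\theta)+C\rho$. We show that $U$ bounds the price from both sides.

\subsection{Upper bound}

\begin{prop}\label{up}
Let $\la$ be small. Assume that $\theta>0$ and $0<\ep<\la^{N+4}$, or that $\theta=\ep=0$. Then Player 1 has an $\ep$-optimal strategy that is $\de$-steady, with
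\[
\de=4U(\la,\theta)+\theta\ln(1/\ep)+C\sqrt\rho\,L .
\]
\end{prop}

\begin{proof}
Take $(x,b)$ as in \eqref{P1}, and use the betting strategy with $b^+=b^-=b$ and $H=\infty$. It is $\ep$-optimal by Lemma \ref{bet}. Fix $n$ and let $S:=(n+1)\wedge T$. Since $\si^1$ is $C\sqrt\rho\,L$-steady, \eqref{tele} gives
\begin{align*}
\E\sum_{m\le n}\la\be_mg_m+C\sqrt\rho\,L&\ge\E\Big[\sum_{m<S}\la\be_mg_m+(\be_S-\be_{n+1})v_\la(k_S)\Big]\\
&=(1-\be_{n+1})v_\la(k)+\E\sum_{m<S}(\be_mM_m-\be_{n+1}d_m).
\end{align*}
A mistake contributes at least $\be_{n+1}(M_m-d_m)\ge-\la$ to the last sum. The other stages contribute at least $-\la^3-\be_{n+1}D_n$ in expectation. As $n\be_{n+1}\le1/\la$, Lemma \ref{bet} gives $\be_{n+1}D_n\le\theta\ln(1/\ep)+4\|h\|+8\la^3$. This proves \eqref{steady}.
\end{proof}

\subsection{Lower bound}

For an arbitrary strategy $\si$, let $T_\si$ be the first stage $m$ at which $\dist(\si_m,X_\la(k_m))>\la^4$.

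\begin{lem}\label{rare}
Let $\la$ be small, let $\si$ be $\ep$-optimal, and let $y^*$ be stationary with $y^*(\ell)\in Y_\la(\ell)$ for all $\ell$. Then $\E^k_{\si,y^*}[\be_{T_\si}]\le\ep\la^{-N-4}$.
\end{lem}

\begin{proof}
Let Player 2 follow $y^*$, except that at stage $m=T_\si$ he picks $j$ to minimize $M^{k_m}_\la(\si_m,j)$. This does not change the law of $T_\si$. By \eqref{tele} and Lemma \ref{bounds}$(iii)$, we get $-\ep\le\E\sum_m\be_mM_m\le-\la^{N+4}\E[\be_{T_\si}]$.
\end{proof}

\begin{prop}\label{low}
There is $C_3$ such that the following holds for small $\la$ and all $\theta\in(0,1]$. If some strategy is both $\exp(-C_3L/\theta)$-optimal and $\de$-steady, with $\de\ge0$, then $U(\la,\theta)\le3\de+\theta+C\rho$.
\end{prop}

\begin{proof}
Let $\si$ be such a strategy, and write $T:=T_\si$. Start from a state $k$ with $h(k)=U(\la,\theta)$, and let $y$ satisfy \eqref{P2}. Unless otherwise indicated, expectations are taken under $(\si,y)$. Put
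\[
p:=\E[\be_T^2],\qquad\Phi:=\E\sum_{m<T}\be_m^2\,\I_{k_m}(y(k_m)).
\]

\noindent\textbf{Step 1:} \emph{An optimal strategy close to $y$.}
Fix a state $\ell$, and drop it from the notation. Let $\Hel(y,u):=\sum_j(\sqrt{y_j}-\sqrt{u_j})^2\le\Tri(y,u)$. Write the vector of Lemma \ref{dual} as $u=r\bar y$, with $r\ge0$ and $\bar y\in Y_\la(\ell)$. With $s:=\sum_j\sqrt{y_j\bar y_j}\in[0,1]$, we have
\[
4\I_\ell(y)\ge\Hel(y,u)=1+r-2s\sqrt r\ge1-s^2\ge\tfrac12\Hel(y,\bar y).
\]
Take $\tilde y$ from Lemma \ref{bounds}$(ii)$, and set $y^*:=(1-\la)\bar y+\la\tilde y\in Y_\la(\ell)$. By convexity, $\Hel(y,y^*)\le8\I_\ell(y)+2\la$. Moreover $y_j\le\la^{-N-1}y^*_j$ for all $j$. The elementary inequality $t\ln t-t+1\le C(1+\ln^+t)(\sqrt t-1)^2$, valid for $t\ge0$, then bounds the relative entropy:
\[
\KL(y\,\|\,y^*)\le CL\,(\I_\ell(y)+\la).
\]

\noindent\textbf{Step 2:} \emph{The inequality $5p\le\theta(\Phi+1)$.}
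Let $T'$ be independent of the play, with $\PP(T'\ge m)=\be_m^2$. Consider the pair formed by $T'$ and the history at stage $T\wedge T'$. By the chain rule and Step 1, the relative entropy of its law under $(\si,y)$ with respect to its law under $(\si,y^*)$ is
\[
\E\sum_{m<T\wedge T'}\KL\big(y(k_m)\,\|\,y^*(k_m)\big)\le CL(\Phi+1).
\]
This pair determines the event $\{T\le T'\}$. The event has probability $p$ under $(\si,y)$. By Lemma \ref{rare}, its probability under $(\si,y^*)$ is at most $p^*:=\exp(-C_3L/(2\theta))$, provided $C_3\ge2(N+4)$. The data processing inequality gives $p\ln(1/p^*)\le CL(\Phi+1)+\ln2$. The claim follows if $C_3$ is large.

\medskip\noindent\textbf{Step 3:} \emph{The value drifts upwards.}
Let $\bar D_n:=\E\,v_\la(k_{n+1})-v_\la(k)=\E\sum_{m\le n}d_m$. On $\{m<T\}$, inequality \eqref{P2} gives
\[
h(k_m)\le\E[d_m+(1-\nu)h(k_{m+1})\,|\,\F_m]-\theta\I_{k_m}(y(k_m))+2\la^4 .
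\]
Multiply by $\be_m^2=(1-\nu)^{m-1}$ and sum over $m<T$. The boundary term $\E[\be_T^2h(k_T)]$ is at most $p$. By Abel summation, $|\E\sum_{m\ge T}\be_m^2d_m|\le p$. Hence
\begin{equation}\label{drift}
U(\la,\theta)\le\sum_{n\ge1}\nu\be_n^2\bar D_n-\theta\Phi+2p+2\la^3 .
\end{equation}

\noindent\textbf{Step 4:} \emph{Steadiness limits the drift.}
By \eqref{tele} and \eqref{steady}, $\be_{n+1}\bar D_n\le\de+C\rho+\E\sum_{m\le n}\be_mM_m$. For $m<T$ we have $M_m\le\la^4$, because $j_m\in J_\la(k_m)$. On $\{T\le n\}$, the conditional expectation of $\sum_{m=T}^n\be_mM_m$ given $\F_T$ is at most $\be_T$, again by telescoping. So
\[
\be_{n+1}\bar D_n\le\de+C\rho+\E[\be_T\ind_{\{T\le n\}}].
\]
Multiply by $\nu\be_n/(1-\la)\le3\la\be_n$ and sum over $n$. Since $\sum_{n\ge T}\la\be_n=\be_T$, we obtain $\sum_n\nu\be_n^2\bar D_n\le3\de+C\rho+3p$. By \eqref{drift}, $U(\la,\theta)\le3\de+C\rho+5p-\theta\Phi$, and Step 2 completes the proof.
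\end{proof}

\subsection{Proof of Theorem \ref{thmB}}

The two statements clearly exclude each other. The function $U$ is defined by a first-order formula, so it is semi-algebraic. Exchange the minimum and the maximum in the equation for $h$, and recall that $0\le\I_k\le\frac14$. This shows that $U$ is nonincreasing in $\theta$, and gives the first inequality below. The second comes from Proposition \ref{key}:
\begin{equation}\label{Ubounds}
U(\la,\theta)\ge U(\la,0)-\theta/\la,\qquad U(\la,\theta)\le C\rho(1+1/\theta)\ \text{ if }\theta\ge C_1\rho .
\end{equation}
The limit $U_0:=\lim_{\la\to0}U(\la,0)$ exists and is nonnegative. If $U_0=0$, then $U(\la,0)=O(\la^c)$ for some $c>0$. Proposition \ref{up} with $\theta=\ep=0$ then gives $(i)$.

Assume now that $U_0>0$. For $s\in(0,U_0)$, let $\Theta(\la,s):=\inf\{\theta\ge0:U(\la,\theta)\le s\}$. By \eqref{Ubounds}, for fixed $s$ and small $\la$, it lies between positive multiples of $\la$ and $\la^a$. Being semi-algebraic, it is equivalent to a positive multiple of $\la^{\alpha(s)}$, where $\alpha(s)\in[a,1]$ is rational and monotone in $s$.

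We claim that $\alpha(s)$ takes finitely many values. The graph of $\Theta$ lies in the zero set of a nonzero polynomial $P(\la,s,\theta)$. For all but finitely many $s$, the polynomial $P(\cdot,s,\cdot)$ is nonzero. Two of its monomials $\la^i\theta^j$ and $\la^{i'}\theta^{j'}$ must then have the same order along $\theta=\Theta(\la,s)$. So $\alpha(s)=(i-i')/(j'-j)$, which proves the claim. It follows that $\alpha(s)$ is equal to a constant $\alpha$ on some interval $(0,s_0)$.

Fix $\de<\de_0:=s_0/4$, and let $\la$ be small. Apply Proposition \ref{up} with $\theta=2\Theta(\la,\de/8)$ and $\ep=\exp(-\de/(4\theta))$. It yields an $\ep$-optimal $\de$-steady strategy, which is the upper bound in $(ii)$. Next take $\theta=\Theta(\la,4\de)/2$. Then $U(\la,\theta)>4\de>3\de+\theta+C\rho$. By Proposition \ref{low}, $\pi(\la,\de)\ge\exp(-C_3L/\theta)$, which is the lower bound.\hfill$\square$

\section{Finite horizon}\label{finite}

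We prove Theorem \ref{thmD} by the method of Section \ref{poly}. The main task is to find a substitute for the family $(v_\mu)$ that passes exactly through the finite-horizon values.

Let $\Psi(f)(k):=\val\,[g(k,\cdot,\cdot)+Qf(k,\cdot,\cdot)]$. This operator is semi-algebraic and nonexpansive, and $V_r:=rv_r$ satisfies $V_{r+1}=\Psi(V_r)$. Bewley and Kohlberg \cite{BK2} proved that there is a function $W(t)=tv^*+W_0(t)$ such that $z_r:=V_r-W(r)=O(\ln r)$. Here $W_0$ is a finite sum of rational powers of $t$, with exponents in $(0,1)$ and coefficients in $\R^K$.

\paragraph{Step 1:} \emph{Approximate invariance along $W$.}\\
For $t\ge1$, let $R(t,z):=\Psi(W(t)+z)-W(t+1)$, so that $R(r,z_r)=z_{r+1}$. We claim that, for every small enough $\zeta>0$ and all large $r$,
\begin{equation}\label{inv}
\|R(t,z)-R(r,z)\|\le2|t-r|\,r^{-1-\zeta}\qquad\text{if }t\ge r/2\text{ and }\|z\|\le r^\zeta .
\end{equation}
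The map $R$ is semi-algebraic, locally Lipschitz, and $1$-Lipschitz in $z$. It is of class $C^1$ on an open semi-algebraic set $\Omega$ of full measure. The semi-algebraic function $R(t,0)$ is $O(\ln t)$ along the integers, so it is bounded.

Fix $B\ge1$. For all large $t$, we have $\|\partial_tR(t,z)\|\le1/(Bt)$ whenever $(t,z)\in\Omega$ and $\|z\|\le B$. Indeed, otherwise there would be a semi-algebraic selection $z(t)$ of counterexamples on a half-line. Both $z(t)$ and $R(t,z(t))$ would be bounded and semi-algebraic, so their derivatives would be $o(1/t)$. The chain rule would give $\partial_tR(t,z(t))=o(1/t)$, a contradiction.

The least threshold for $t$ is a semi-algebraic function of $B$, so it is at most a power of $B$ for large $B$. We may therefore take $B=r^\zeta$ with $\zeta$ small. Integrating in $t$ proves \eqref{inv} for almost every $z$, and then for every $z$ by continuity.

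\paragraph{Step 2:} \emph{A family of continuation values.}\\
Decrease $\zeta$ so that $\zeta\le\min(a,\frac12)$ and the exponents in $W_0$ are at most $1-\zeta$. For $|\om|\le\frac12$, define
\[
V^\om_r:=(1-\om)\Big(W\Big(\frac r{1-\om}\Big)+z_r\Big).
\]
Then $V^0_r=V_r$, and
\begin{equation}\label{fam}
\|V^\om_r-rv^*\|\le Cr^{1-\zeta},\qquad\|V^\om_r-V^{\om'}_r\|\le Cr^{1-\zeta}|\om-\om'| .
\end{equation}
Let $t:=r/(1-\om)$. We use \eqref{inv}, and then the identity $(r+1)/(1-\om)=t+1+\om/(1-\om)$. For large $r$, this gives
\begin{equation}\label{famval}
\begin{split}
\val\,[(1-\om)g+QV^\om_r]&=(1-\om)\big(W(t+1)+R(t,z_r)\big)\\
&=(1-\om)\big(W(t+1)+z_{r+1}\big)+O(|\om|r^{-\zeta})=V^\om_{r+1}-\om v^*+O(|\om|r^{-\zeta}).
\end{split}
\end{equation}

\paragraph{Step 3:} \emph{The strategy and its loss.}\\
Use Lemma \ref{seq} with $\xi_m:=g_m-v^*(k_m)$, $\ka:=n^{-\zeta/4}$, $\eta:=n^{\zeta/2-1}$ and $\bar s:=\ka n$. Then $Z_1\le n\exp(-n^{\zeta/4})$. Let $T$ be the first stage $m$ at which $Z_m\ge\ka n$ or $m=\lfloor n-\sqrt n\rfloor$. At a stage $m<T$, Player 1 plays optimally in the matrix game $(1-\om_m)g+QV^{\om_m}_{n-m}$ at state $k_m$.

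Put $w_m:=V^{\om_m}_{n-m+1}(k_m)$. By \eqref{fam}, \eqref{famval} and Lemma \ref{seq}, for large $n$ and on $\{m<T\}$,
\[
\E[g_m+w_{m+1}-w_m\,|\,\F_m]\ge\E[\om_m\xi_m\,|\,\F_m]-Cn^{-\zeta/2}\bar\om_m\ge\E[Z_{m+1}-Z_m\,|\,\F_m].
\]
Hence, for all $l\ge1$,
\begin{equation}\label{finsum}
\E\Big[\sum_{m<l\wedge T}g_m+w_{l\wedge T}-Z_{l\wedge T}\Big]\ge V_n(k)-Z_1 .
\end{equation}
If $Z_T\ge\ka n$, Player 1 switches to the strategy $\si^0$ of Section \ref{poly}, with $\la=1/n$. Over any $r\le n$ stages, it guarantees $rv^*(k_T)-o(\ka n)$. Otherwise he plays optimally in the remaining game, which guarantees $V_{n-T+1}(k_T)\ge w_T-Cn^{1-\zeta}\eta Z_T$. In both cases, stages $T$ to $n$ yield at least $w_T-Z_T$ in conditional expectation. By \eqref{finsum}, $\E\sum_{m\le n}g_m\ge V_n(k)-n\exp(-n^{\zeta/4})$.

\paragraph{Step 4:} \emph{The cumulated payoffs.}\\
By Lemma \ref{seq}$(i)$, $|\sum_{m<l\wedge T}\xi_m|\le5\ka n$. Let $u_m:=\E\,v^*(k_{m\wedge T})-v^*(k)$ and $A_l:=\sum_{m<l}u_m$. From \eqref{finsum} and \eqref{fam} we get
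\[
A_l+(n+1-l)u_l\ge-C\ka n\qquad(1\le l\le n).
\]
Now $A_1=0$, and $A_{l+1}$ is a convex combination of $A_l$ and the left-hand side above. By induction, $A_l\ge-C\ka n$ for all $l\le n+1$.

For $T\le l\le n$, stages $T$ to $l$ yield at least $(l+1-T)v^*(k_T)-\ka n$ in conditional expectation. This follows from the choice of $\si^0$ in the first case of Step 3, and from the fact that at most $\sqrt n+2$ stages remain in the second. Thus
\[
\E\sum_{m\le l}g_m\ge lv^*(k)+A_{l+1}-6\ka n\ge lv^*(k)-C\ka n .
\]
Theorem \ref{thmD} follows with $c=\zeta/5$.\hfill$\square$

\section{Examples and remarks}\label{examples}

\subsection{Proof of Theorem \ref{thmC}}

Let $\bar m:=\lceil1/\la\rceil$. In each game below, Player 1 has a unique optimal mixed action at every non-absorbing state, and Player 2 has a completely mixed one. Actions play no role at the absorbing states $0^*$ and $1^*$, whose payoffs are $0$ and $1$. Write $(x,y)$ for the corresponding stationary pair. For a suitable initial state $k$, small $\la$ and each $u\in(0,1)$, we will find a stationary strategy $y^u$ such that
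\begin{equation}\label{crit}
\max_\ell\sum_j\frac{(y^u_{\ell j}-y_{\ell j})^2}{y_{\ell j}}\le\frac{Cu^2\la}\rho,\qquad
\E^k_{x,y^u}\,v_\la(k_{\bar m+1})-v_\la(k)\ge cu-C\rho .
\end{equation}

Let us first show that this is enough. Let $\si$ be $\ep$-optimal and $\de$-steady, with $\de^2\ge\rho L$. By \eqref{crit}, the likelihood ratio of $y^u$ to $y$ over $\bar m$ stages has second moment at most $\exp(Cu^2/\rho)$ under $(\si,y)$. Lemma \ref{rare} and the Cauchy--Schwarz inequality give
\[
\PP^k_{\si,y^u}(T_\si\le\bar m)^2\le C\ep\la^{-N-4}\exp(Cu^2/\rho).
\]
Take $u=C'\de$, with $C'$ to be chosen, and assume $\de\le\de_0:=1/(2C')$. Suppose that $\ep\le\exp(-C''\de^2/\rho)$, where $C''$ is large in terms of $C'$. Then $\PP^k_{\si,y^u}(T_\si\le\bar m)\le\la$. So the plays under $(\si,y^u)$ and $(x,y^u)$ can be coupled in such a way that their first $\bar m$ payoffs coincide, except with probability at most $\la+\bar m\la^4$. Under $(x,y^u)$ all the $M_m$ vanish. By \eqref{tele} and \eqref{crit},
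\[
\E^k_{\si,y^u}\sum_{m\le\bar m}\la\be_mg_m\le(1-\be_{\bar m+1})v^*(k)-cu+C\rho .
\]
Since $\rho\le\de$, this contradicts \eqref{steady} when $C'$ is large. Hence $\pi(\la,\de)\ge\exp(-C''\de^2/\rho)$.

\paragraph{The case $n=1$.} Take the Big Match. At the non-absorbing state $k$, Player 2 chooses $j\in\{0,1\}$. Player 1 either continues, which pays $1-j$, or stops, which pays $j$ and leads to $j^*$. Here $v_\la(k)=\frac12$, so $a=1$. The strategy $x$ stops with probability $\la/(1+\la)$, and $y$ is uniform. Let $y^u$ play $j=1$ with probability $(1+u)/2$. The first quantity in \eqref{crit} equals $u^2$. The second equals $u/2$ times the probability of stopping within $\bar m$ stages, so it is at least $cu$.

\paragraph{The case $n\ge2$.} Let $K=\{k^+,k^-,1^*,0^*\}$ and $I=J=\{1,\dots,n\}$.
\begin{itemize}
\item At $k^+$ the payoff is $1$. The next state is $k^-$ if $j=i$, it is $1^*$ if $j=i+1$, and it is $k^+$ otherwise.
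\item At $k^-$ the payoff is $0$. The next state is $k^+$ if $i=j$, it is $0^*$ if $i=j+1$, and it is $k^-$ otherwise.
\end{itemize}
For $n=2$ this is, up to the names of the actions, the Bewley--Kohlberg example of \cite[Section 5.1]{COZ}.

Put $\hat\la:=\la/(1-\la)$, and let $r>0$ solve $\hat\la\sum_{s=1}^n(n+1-s)r^{-s}=1$, so that $r\sim\la^{1/n}$. Define the probability vectors
\[
\mathsf x_i:=\hat\la\sum_{s=1}^ir^{-s}\sim r^{n-i},\qquad\mathsf y_j:=\mathsf x_{n+1-j}\sim r^{j-1}.
\]
With $\mathsf x_0=\mathsf y_{n+1}=0$, they are the unique solutions of $r\mathsf x_j-\mathsf x_{j-1}=\hat\la$ and $r\mathsf y_i-\mathsf y_{i+1}=\hat\la$. We claim that
\[
v_\la(k^+)=\frac{1+r}{2+r},\qquad v_\la(k^-)=\frac1{2+r}.
\]
Indeed, these numbers give
\[
M^{k^+}_\la(i,j)=\frac{1-\la}{2+r}\big(\hat\la+\ind_{\{j=i+1\}}-r\ind_{\{j=i\}}\big),\qquad M^{k^-}_\la(i,j)=-M^{k^+}_\la(j,i).
\]
So $M^{k^+}_\la(\mathsf x,j)=M^{k^+}_\la(i,\mathsf y)=0$ for all $i$ and $j$, and both matrices have value $0$. The optimal pair is $(\mathsf x,\mathsf y)$ at $k^+$ and $(\mathsf y,\mathsf x)$ at $k^-$. It is unique, because complete mixing forces every optimal mixed action to satisfy the same recursion. Finally $v_\la(k^\pm)-\frac12\sim\pm r/4$. Hence $a=1/n$ and $\tilde v_\la(k^\pm)\sim\pm r/(4n)$.

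Start from $k=k^+$. Let $y^u$ coincide with $y$, except that at $k^+$ it is $(1-u\mathsf y_n)\mathsf y+u\mathsf y_n\ind_{\{n\}}$. The first quantity in \eqref{crit} is at most $u^2\mathsf y_n\le Cu^2\la/\rho$.

We turn to the second one. Under $(\mathsf x,n)$, the state moves from $k^+$ to $k^-$ with probability $\mathsf x_n\to1$. Also $|d^{k^+}_\la(\mathsf x,n)|\le\la=o(r)$. By \eqref{defe}, $e^{k^+}_\la(\mathsf x,n)\sim r/(2n)$. By Lemma \ref{env}, $e^\ell_\la(x(\ell),y^u(\ell))$ is therefore at least $cu\la$ for $\ell=k^+$, and zero elsewhere. Let $N_\pm$ be the expected number of stages $m\le\bar m$ spent at $k^\pm$. Summing \eqref{defe} along the play gives
\[
\E^k_{x,y^u}\,v_\la(k_{\bar m+1})-v_\la(k)\ge cu\la N_+-C\rho .
\]
The probability of absorption is $O(r^n)=O(\la)$ at each stage, so $N_++N_-\ge c/\la$. The probabilities $q_\pm$ of moving from $k^\pm$ to $k^\mp$ are both of exact order $r^{n-1}$. Since the play starts at $k^+$, we have $q_-N_-\le q_+N_+$. Thus $N_+\ge c/\la$, and \eqref{crit} holds.\hfill$\square$

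\subsection{Two remarks}

\paragraph{Optimal play on both sides.} Lemma \ref{env} also gives back the theorem of \cite{COZ}, with a rate. If both strategies are optimal, the mixed actions played lie almost surely in $X_\la(k_m)$ and $Y_\la(k_m)$ \cite[Lemma 4.1]{COZ}. Summing \eqref{defe} gives $|\E\,v_\la(k_{n+1})-v_\la(k)|\le C\rho(1+\la n)$. By \eqref{tele}, it follows that $|\ga_\la(k,\si,\tau;t)-tv^*(k)|\le C\la^a$ for all $t$.

\paragraph{What is left open.} The games above satisfy Theorem \ref{thmB}$(ii)$ with $\alpha=1/n$, and for them the logarithm in the lower bound can be removed. We do not know whether it can be removed in every game. We have not determined the best exponent in Theorem \ref{thmD}.

\begin{thebibliography}{99}

\bibitem{BK1} T. Bewley and E. Kohlberg, \emph{The asymptotic theory of stochastic games}, Math. Oper. Res. 1 (1976), 197--208.

\bibitem{BK2} T. Bewley and E. Kohlberg, \emph{The asymptotic solution of a recursion equation occurring in stochastic games}, Math. Oper. Res. 1 (1976), 321--336.

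\bibitem{BF} D. Blackwell and T. S. Ferguson, \emph{The Big Match}, Ann. Math. Statist. 39 (1968), 159--163.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real algebraic geometry}, Springer, 1998.

\bibitem{Ca} O. Catoni, \emph{Simulated annealing algorithms and Markov chains with rare transitions}, S\'eminaire de Probabilit\'es XXXIII, Springer, 1999, 69--119.

\bibitem{COZ} O. Catoni, M. Oliu-Barton and B. Ziliotto, \emph{Constant payoff in zero-sum stochastic games}, Ann. Inst. Henri Poincar\'e Probab. Stat. 57 (2021); arXiv:1811.04518.

\bibitem{DM} A. Daniely and Y. Mansour, \emph{Competitive ratio versus regret minimization: achieving the best of both worlds}, Algorithmic Learning Theory, 2019; arXiv:1904.03602.

\bibitem{EKMW} E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman, \emph{Regret to the best vs. regret to the average}, Machine Learning 72 (2008), 21--37.

\bibitem{GHK} P. Gr\"unwald, R. de Heide and W. Koolen, \emph{Safe testing}, J. R. Stat. Soc. Ser. B 86 (2024).

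\bibitem{Ho} A. J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards 49 (1952), 263--265.

\bibitem{KP} M. Kapralov and R. Panigrahy, \emph{Prediction strategies without loss}, Advances in Neural Information Processing Systems 24, 2011.

\bibitem{Ke} J. L. Kelly, \emph{A new interpretation of information rate}, Bell System Tech. J. 35 (1956), 917--926.

\bibitem{MN} J.-F. Mertens and A. Neyman, \emph{Stochastic games}, Internat. J. Game Theory 10 (1981), 53--66.

\bibitem{OB} M. Oliu-Barton, \emph{Constant payoff in absorbing games}, arXiv:2003.02663.

\bibitem{RZ} T. Ragel and B. Ziliotto, \emph{Constant payoff property in zero-sum stochastic games with a finite horizon}, arXiv:2409.05683.

\bibitem{Sh} L. S. Shapley, \emph{Stochastic games}, Proc. Nat. Acad. Sci. USA 39 (1953), 1095--1100.

\bibitem{SVV} S. Sorin, X. Venel and G. Vigeral, \emph{Asymptotic properties of optimal trajectories in dynamic programming}, Sankhya A 72 (2010), 237--245.

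\bibitem{SV} S. Sorin and G. Vigeral, \emph{Zero-sum stochastic games: limit optimal trajectories}, arXiv:1812.08414.

\end{thebibliography}

\end{document}
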